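# A temperature-free spectral gap for gradient Langevin dynamics in RKHS under a unimodal conditional risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Langevin dynamics (GLD) converges at a dimension-free rate for non-convex risks on a reproducing kernel Hilbert space (RKHS), but the known rate is exponentially small in the inverse temperature $\beta$. Statistical guarantees take $\beta$ of the order of the sample size $n$, so the known running times are exponential in $n$. We remove this exponential for the usual robust losses.

Suppose that the data are i.i.d. and that the conditional risk is strictly unimodal around a function of the RKHS. Suppose also that the regularization is small but at least a constant times the statistical rate, and that $\beta$ exceeds a threshold which is at most $n$. Under smoothness, capacity and tail conditions, the spectral gap of GLD is then, with high probability, at least $1/256$ times its value for the zero loss. In this setting GLD and its stochastic gradient version reach the classical minimax rate over sufficiently smooth Sobolev classes in polynomially many iterations, without annealing or a warm start. We also show that a second well in the conditional risk destroys this behavior, and that for arbitrary data and quasi-convex losses the gap is bounded below in terms of the partition function. The main tool is a criterion for the Poincaré inequality in which a relative entropy replaces the dimension.

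## Introduction

Losses that resist outliers and label noise are usually bounded or slowly growing, and hence non-convex. Examples are the Savage loss in classification (Masnadi-Shirazi and Vasconcelos, 2008) and the Tukey and Cauchy losses in regression. GLD is one of the few gradient methods with global guarantees for general non-convex objectives (Raginsky et al., 2017; Xu et al., 2018). These guarantees involve a spectral gap or a log-Sobolev constant. The general bounds on those constants are exponential in the dimension and in $\beta$, also in recent analyses (Naldi et al., 2026).

Muzellec et al. (2020) removed the dimension by running GLD in a Hilbert space with an RKHS penalty. Classification with the Savage loss is one of their motivating examples. Unless the penalty is strong enough to make the objective convex, their spectral gap is $\exp(-O(\beta))$. Suzuki (2020) and Suzuki and Akiyama (2021) derived fast learning rates from this analysis. The latter point out that the choice $\beta=\Omega(n)$ may cost time exponential in $n$. So it was not known whether the method is efficient even on that motivating example.

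Two difficulties arise. First, the absence of spurious local minima does not suffice in high dimension, because entropy alone can create a barrier (Bandeira et al., 2023). Second, a spectral gap concerns every region of the space, including those of exponentially small mass, so convexity near the minimizer does not suffice either. Our contributions are the following.

- For well-specified i.i.d. data with a unimodal conditional risk (Assumptions 2–5), and for the range of parameters in Eq. (4), we bound the spectral gap below **independently of $\beta$ and of the dimension**. The bound is the one known for convex losses, divided by 256.
- In the same range of parameters, if the conditional risk has two non-degenerate wells in the RKHS, the Galerkin approximations have exponentially large Poincaré constants.
- For arbitrary data and non-negative quasi-convex losses, the Poincaré constant is at most the inverse of the partition function.
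- We deduce polynomial iteration bounds for the scheme of Muzellec et al. (2020), started from a Gaussian draw and with any mini-batch size. They cover the well-specified setting and classification with a fixed margin.

## 1. Notation and Framework

### 1.1. Notation and background on RKHS

Let $\mathcal H$ be a Hilbert space with orthonormal basis $(e_k)_{k\ge0}$, and let $Te_k=\mu_ke_k$ with $1\ge\mu_0\ge\mu_1\ge\dots>0$. The RKHS $\mathcal H_K\subset\mathcal H$ has norm $\|x\|_K^2=\sum_kx_k^2/\mu_k$. We write $P_N$ for the projection on $e_0,\dots,e_N$, with $P_\infty=\mathrm{Id}$.

A measurable feature map $\psi:\mathcal Z\to\mathcal H$ turns $x$ into the predictor $f_x(z)=\langle x,\psi(z)\rangle$. Given observations $(z_i,y_i)_{i\le n}$, the objective is
$$
L(x)+\frac\lambda2\|x\|_K^2,\qquad L(x)=\frac1n\sum_{i=1}^n\ell(f_x(z_i),y_i).
$$
Primes denote derivatives of $\ell$ in its first argument. Discretization changes the covariance $T$ slightly, so we work with a family of covariances.

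**Definition 1.** An operator $Qe_k=q_ke_k$ is *admissible* if $0\le q_k\le\mu_k$ for all $k$, and $q_k\ge\mu_k/2$ whenever $\mu_k\ge\lambda$. We put $\mathcal H_Q=Q^{1/2}\mathcal H$ and $\|x\|_Q^2=\sum_kx_k^2/q_k$, with $0/0=0$. We also put
$$
\nu_Q=\mathcal N\big(0,(\beta\lambda)^{-1}Q\big),\qquad Z=\int e^{-\beta L}\,d\nu_Q,\qquad d\pi_Q=Z^{-1}e^{-\beta L}\,d\nu_Q .
$$

We drop the index $Q$ when it is clear. The *Poincaré constant* $C_P(\pi)$ is the least number such that
$$
\mathrm{Var}_\pi F\le\frac{C_P(\pi)}{\beta\lambda}\int\|Q^{1/2}\nabla F\|^2\,d\pi\tag{1}
$$
for all smooth $F$ that depend on finitely many coordinates and are bounded with bounded gradient. If $L$ is convex, then $C_P(\pi)\le1$ (Brascamp and Lieb, 1976).

### 1.2. Algorithm: gradient Langevin dynamics

Let $W$ be a cylindrical Brownian motion. The diffusion
$$
dX=-\big(\lambda T^{-1}X+\nabla L(X)\big)\,dt+\sqrt{2/\beta}\,dW
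$$
is reversible for $\pi_T$. Its spectral gap $\Lambda$ is the infimum of $\beta^{-1}\int\|\nabla F\|^2d\pi_T/\mathrm{Var}_{\pi_T}F$. Hence
$$
\Lambda\ge\frac{\lambda}{\mu_0\,C_P(\pi_T)},\tag{2}
$$
and $\Lambda=\lambda/\mu_0$ when $L=0$.

We use the semi-implicit scheme of Muzellec et al. (2020). With step size $\eta\le1$ and $S_\eta=(\mathrm{Id}+\eta\lambda T^{-1})^{-1}$, it reads
$$
X_{j+1}=S_\eta P_N\Big(X_j-\eta\,g_j(X_j)+\sqrt{2\eta/\beta}\;\varepsilon_j\Big).\tag{3}
$$
The $\varepsilon_j$ are independent cylindrical standard Gaussians. The vector $g_j$ is the average gradient over an independent uniform mini-batch, of any size from $1$ to $n$. The full batch gives GLD and smaller batches give stochastic GLD (SGLD). The Galerkin level is $N=\infty$ or any $N$ with $\mu_{N+1}<\lambda$.

Let $Q_{\eta,N}$ have eigenvalues $\mu_k/(1+\eta\lambda/(2\mu_k))$ for $k\le N$ and $0$ otherwise. It is admissible. We start from $X_0\sim\nu_{Q_{\eta,N}}$, which does not depend on the data.

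### 1.3. Assumptions

**Assumption 2 (Kernel).** For some $s\in(0,1/2]$ and $C_0\ge1$, we have $\sum_k\mu_k^{1-s}\le C_0$ and $\sup_z\|T^{-s}\psi(z)\|\le1$.

This allows every decay $\mu_k\lesssim k^{-p}$ with $p>1$. It implies $\mathrm{Tr}\,T\le C_0$ and $\|f_x\|_\infty\le\|x\|\le\|x\|_K\le\|x\|_Q$. The exponent $s$ matters only for the time discretization.

**Assumption 3 (Smoothness).** The loss is non-negative and twice differentiable in its first argument. For some $G\ge1$, we have $|\ell'|,|\ell''|\le G$, and $\ell''$ is $G$-Lipschitz.

**Assumption 4 (Capacity).** For some $\theta\in(0,1)$ and all $u>0$, the set $\{f_x:\|x\|_K\le1\}$ is covered by at most $\exp(C_0u^{-2\theta})$ balls of radius $u$ in supremum norm.

When the observations are i.i.d. with law $P$, we write $\|\cdot\|_2$ for the norm of $L^2(P)$ and $\mathbb P_n$ for the empirical measure. Given $x^*\in\mathcal H_K$, we put $f^*=f_{x^*}$ and $\Delta_x=f_x-f^*$. The *conditional risk* and the *excess risk* are
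$$
\varphi_z(u)=\mathbb E\big[\ell(f^*(z)+u,y)-\ell(f^*(z),y)\mid z\big],\qquad\mathcal E(x)=\mathbb E\,\varphi_z(\Delta_x(z)).
$$

**Assumption 5 (Unimodal conditional risk).** The observations are i.i.d., and there is $x^*\in\mathcal H_K$ with the following two properties, uniformly over almost every $z$.

1. For every $U>0$ there is $c_U>0$ such that $u\varphi_z'(u)\ge c_Uu^2$ for $|u|\le U$.
2. $\mathbb E[\ell'(f^*(z)+u,y)^2\mid z]\le C_0\,u\varphi_z'(u)$ for $|u|\ge1$.

The constant $c_U$ may tend to zero as $U$ grows, so bounded losses are allowed. The second condition says that the gradient noise fades where the mean gradient does.

We call $x^*\in\mathcal H_K$ a *well of width* $\tau\in(0,\infty]$ if, for some $c_0>0$ and almost every $z$, we have $\varphi_z(u)\ge c_0\min(u^2,1)$ for $|u|\le\tau$. Under Assumption 5, $x^*$ is a well of infinite width.

### 1.4. Motivating examples

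On the $d$-dimensional torus, take the Sobolev spaces $\mathcal H=H^a$ and $\mathcal H_K=H^\alpha$ with $d/2<a<\alpha-d/2$. After rescaling the norms, Assumption 2 holds for small $s$, and Assumption 4 holds with $\theta=d/(2\alpha)$. The choice $\alpha=a+d$ gives the decay $\mu_k\asymp k^{-2}$ of Muzellec et al. (2020).

**Proposition 6.** *Let Assumption 2 hold, let $x^*\in\mathcal H_K$, and let the data be i.i.d. with any input law. Assumptions 3 and 5 hold in both of the following cases.*

1. *The loss is the Savage loss $\ell(u,y)=(1+e^{2yu})^{-2}$ with $y=\pm1$, and $P(y=1\mid z)=(1+e^{-2f^*(z)})^{-1}$.*
2. *We observe $y=f^*(z)+\text{noise}$, with independent centered Gaussian or Student noise, Cauchy noise included. The loss is $\ell(u,y)=\varrho(u-y)$, where $\varrho$ is the Tukey, Welsch, Geman–McClure or Cauchy loss.*

The proof is in Appendix A.

## 2. Main Results

We consider the range of parameters
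$$
C_*\,n^{-1/(1+\theta)}\le\lambda\le\lambda_0,\qquad\beta\ge\lambda^{-1-\theta},\tag{4}
$$
where $C_*\ge1$ and $\lambda_0\le1$. For such $\lambda$, every $\beta\ge n$ is allowed. "With high probability" means with probability at least $1-C_*e^{-n\lambda/C_*}$ over the sample, for fixed $\lambda$, $\beta$ and $Q$. Constants may depend on $T,\psi,\ell,P$ and the wells, but never on $n,\lambda,\beta$ or $Q$.

**Theorem 7 (Main result, spectral gap).** *Let Assumptions 2–5 hold. There are constants $C_*,\lambda_0,C_1$ such that, under (4) and for every admissible $Q$, with high probability*
$$
C_P(\pi_Q)\le256\qquad\text{and}\qquad\pi_Q(\mathcal E>C_1\lambda)\le e^{-2\beta\lambda}.
$$
*In particular, with high probability,*
$$
\Lambda\ \ge\ \frac{\lambda}{256\,\mu_0}.
$$

This replaces a bound of order $\exp(-O(\beta))$. The next result shows that unimodality cannot be dropped. It applies, for instance, to the Welsch loss on a Sobolev space when the noise is a mixture of two well separated Gaussians.

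**Theorem 8 (Two wells).** *Let Assumptions 2–4 hold, with i.i.d. data. Suppose that there are two wells whose predictors differ in $L^2(P)$. There are $C_*,\lambda_0$ such that, under (4) and for every admissible $Q$ of finite rank, with high probability $C_P(\pi_Q)\ge e^{\beta\lambda}$.*

A weaker bound holds with no model for the data. Recall that a function is quasi-convex if its sublevel sets are convex. All the losses of Proposition 6 are quasi-convex in $u$.

**Theorem 9 (Arbitrary data).** *Let Assumptions 2 and 3 hold, and let each $\ell(\cdot,y_i)$ be quasi-convex. For all $\beta,\lambda>0$ and every admissible $Q$,*
$$
C_P(\pi_Q)\le1/Z .
$$

The free energy $-\beta^{-1}\log Z$ is an upper bound on the stationary risk $\int L\,d\pi$, and Muzellec et al. (2020) estimate it for that purpose. Theorem 9 says that it also controls the relaxation time. The power of $Z$ cannot be improved (Appendix B).

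**Theorem 10 (Iteration complexity of GLD and SGLD).** *In both statements, the parameters of scheme (3) do not depend on $N$ or on the mini-batch size.*

1. *Let Assumptions 2–5 hold. Take $\beta=n$ and $\lambda=C_*n^{-1/(1+\theta)}$, with $n$ large enough that $\lambda\le\lambda_0$. For every $\delta\in(0,1/2)$ there are $\eta$ and $m\le(n/\delta)^C$ such that*
$$
\mathbb P\big(\mathcal E(X_m)>C_1\lambda\big)\le\delta+2C_*e^{-n\lambda/C_*}.
$$
2. *Let Assumptions 2 and 3 hold with $y_i=\pm1$ and $\ell(u,y)=\phi(yu)$, where $\phi$ is non-increasing and $\phi(u)\le\min(1,e^{-u})$. Let the data be arbitrary. Suppose that some $\bar x$ with $\|\bar x\|_K\le1$ satisfies $y_if_{\bar x}(z_i)\ge\gamma$ outside a fraction at most $\mathsf e\in[0,1]$ of the sample, where $\gamma\in(0,1]$. For $\zeta\in(0,1]$ and $\epsilon\in(0,1/3]$, there are $\beta,\lambda,\eta,m$, chosen from $\mathsf e,\gamma,\zeta,\epsilon$, such that*
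$$
\mathbb E\,L(X_m)\le(1+\zeta)\,\mathsf e+3\epsilon,\qquad m\le\epsilon^{-C/(\zeta\gamma^2)} .
$$

For the Sobolev spaces of Section 1.4, the first part gives excess risk $O(n^{-2\alpha/(2\alpha+d)})$, the classical minimax rate (Stone, 1982). The second part covers the Savage and sigmoid losses. For fixed $\gamma$ and $\zeta$ it is polynomial in $1/\epsilon$, whereas $\exp(O(\beta))$ is exponential in $1/\epsilon$ when $\mathsf e\le\epsilon$.

**Proof scheme.** We cut the space into line segments on which the Gaussian measure is strongly log-concave. On a segment the Gaussian part may pull away from the region where $\pi$ lives. On a quarter of the segments, weighted by $\pi$, the strength of this pull is bounded by the relative entropy of $\pi$ with respect to $\nu$. It then suffices that, on each line through a typical point, $L$ be either almost convex or steep enough to overcome the pull (Section 3). We bound the relative entropy in Section 4 and verify the alternative in Section 5. Section 6 transfers the result to scheme (3).

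## 3. First Step: A Dimension-Free Criterion for the Poincaré Inequality

The following criterion uses no structure of the loss.

**Proposition 11.** *Let $Q$ have finite rank, and let $L$ be any $C^2$ function that is bounded below. Let $\Phi\ge\max\{1,\mathrm{KL}(\pi\|\nu)\}$, and let $\mathcal G\subset\mathcal H_Q$ be a Borel set with $\pi(\mathcal G)\ge3/4$. Suppose that for every $w\in\mathcal G$ and $h\in\mathcal H_Q$, at least one of the following holds:*
$$
D^2L(w+h)\cdot(h,h)\ge-\frac\lambda2\|h\|_Q^2,\tag{a}
$$
$$
\langle\nabla L(w+h),h\rangle+\frac\lambda4\|h\|_Q^2\ge\frac{21\,\Phi}{\beta}.\tag{b}
$$
*Then $C_P(\pi)\le256$.*

The proof is in Appendix C. Condition (b) resembles the drift condition of Bakry et al. (2008), in which the drift has to overcome a term proportional to the dimension. Here it has to overcome $\Phi$, which stays bounded as the rank of $Q$ grows.

## 4. Second Step: Concentration of the Gibbs Distribution

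In this section Assumptions 2–4 and Eq. (4) hold, the data are i.i.d., $Q$ is admissible of finite rank, and $x^*$ is a well of width $\tau$.

The RKHS norm of a typical point is not bounded uniformly in the rank of $Q$. We therefore use RKHS balls around Gaussian draws. For $\xi\in\mathcal H_Q$ and $\rho\in\{1,2,4,\dots\}$, let $\mathcal F_\rho(\xi)$ consist of the functions of $(z,y)$
$$
g^{(0)}_x=\frac{\ell(f_x,y)-\ell(f^*,y)}\rho,\qquad g^{(1)}_{x,v}=\ell'(f_x,y)f_v,\qquad g^{(2)}_{x,v}=\ell''(f_x,y)f_v^2,
$$
where $\|x-\xi\|_K\le\rho$ and $\|v\|_K\le1$.

Put $r_\lambda=2\sqrt{C_0\lambda^\theta}$ and fix $\kappa\in(0,1)$. Let $\mathcal A$ be the closed set of all $\xi\in\mathcal H_Q$ such that $\|\xi\|\le r_\lambda$ and
$$
\rho\,|(\mathbb P_n-P)g|\le\kappa\big(\|g\|_2^2+\lambda\rho^2\big)\quad\text{for all }\rho\text{ and all }g\in\mathcal F_\rho(\xi).\tag{5}
$$
The number $\kappa$ is fixed at the end of the proof, and $C_*$ is chosen after it. Constants written $C$, $C_1$ or $C_2$ do not depend on $\kappa$.

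**Lemma 12.** *If $\lambda_0$ is small enough and $C_*=C_*(\kappa)$ is large enough, then $\nu(\mathcal A)\ge1/2$ with high probability.*

Let $d(x)=\min_{\xi\in\mathcal A}\|x-\xi\|_Q$. Let $\Omega=\{x\in\mathcal H_Q:\|\Delta_x\|_{L^\infty(P)}\le\tau\}$ and $\pi_\Omega=\pi(\cdot\mid\Omega)$.

**Proposition 13.** *There is $C_1\ge1$ with the following property. If $\kappa$ and $\lambda_0$ are small enough and $C_*$ is large enough, then with high probability*
$$
\mathrm{KL}(\pi_\Omega\|\nu)\le C_1\beta\lambda,\qquad\pi_\Omega(\mathcal G)\ge1-e^{-2\beta\lambda},
$$
*where $\mathcal G=\{w\in\Omega:\mathcal E(w)\le C_1\lambda,\ d(w)\le C_1\}$. Moreover, $\|\Delta_w\|_2^2\le C\lambda$ for every $w\in\mathcal G$.*

The proofs are in Appendices D and E.

## 5. Third Step: The Empirical Risk Seen from a Typical Point

**Proposition 14.** *Suppose in addition that Assumption 5 holds, and take $\tau=\infty$. If $\kappa$ and $\lambda_0$ are small enough, then every $w\in\mathcal G$ and $h\in\mathcal H_Q$ satisfy (a) or (b) with $\Phi=C_1\beta\lambda$.*

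The proof is in Appendix F. By unimodality, (b) can fail only if $h$ has bounded RKHS norm and $f_{w+h}$ is within $O(\sqrt\lambda)$ of $f^*$ in $L^2(P)$. At such points, the curvature of the conditional risk at its minimum gives (a).

## 6. Error Bound for the Discrete Scheme and Stochastic Gradients

Scheme (3) is close in total variation to a diffusion that is reversible for $\pi_{Q_{\eta,N}}$. This is why we allow general admissible covariances.

**Proposition 15.** *Let Assumptions 2 and 3 hold, and let $\lambda\le1\le\beta$, $M\ge1$ and $\delta\in(0,1)$. For a small enough $c=c(G,C_0)>0$, put*
$$
t=\frac{2M}\lambda\Big(\frac{\beta G^2}\lambda+\log\frac1\delta\Big),\qquad\eta=\Big(\frac{c\,\delta\lambda}{\beta t}\Big)^{2/s},\qquad m=\lceil t/\eta\rceil .
$$
*If $C_P(\pi_{Q_{\eta,N}})\le M$, then the law of $X_m$ given the data is within $\delta$ of $\pi_{Q_{\eta,N}}$ in total variation.*

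The proof is in Appendix G. We have not optimized the exponents.

## 7. Other Related Work

Hairer et al. (2014) proved dimension-free gaps for Metropolis algorithms without quantifying the dependence on the temperature. Freund et al. (2022) obtained polynomial dimension-free bounds for convex losses. For non-log-concave posteriors, Nickl and Wang (2024), Bohr and Nickl (2021) and Altmeyer (2022) sample in polynomial time by replacing the target with a log-concave surrogate around an initializer. Wang (2026) constructs such an initializer for the Darcy problem. These results do not bound the gap of the original measure.

In finite dimension, Mei et al. (2018) showed that empirical risks like those of Proposition 6 have a unique local minimum in a ball when $n$ is large compared with the dimension. Chewi and Stromme (2024) and Chen and Sridharan (2025) derive functional inequalities from landscape conditions, in the zero-temperature limit or for $\beta$ growing with the dimension. Zhang et al. (2017) bound hitting times of SGLD for halfspaces under a uniform input law. Algorithms designed for large-margin learning are faster than part 2 of Theorem 10 (Diakonikolas et al., 2019).

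Several ideas in our proofs come from elsewhere. Localization on segments is due to Lovász and Simonovits (1993), and we use the form given by Klartag (2017). Chandrasekaran et al. (2010) showed, for star-shaped bodies, that a positive fraction of good segments is enough. Theorem 9 uses the auxiliary variables of slice sampling (Edwards and Sokal, 1988), and is close in spirit to the comparison of slice and independence samplers by Mira and Tierney (2002). Section 4 adapts standard chaining and contraction arguments (van de Geer, 2000; van der Vaart and van Zanten, 2008). Appendix G uses a modified equation as in Bréhier (2022), and treats mini-batch noise to second order as in Das et al. (2023).

## Conclusion and Future Work

In the well-specified setting of Theorem 7, GLD with a robust non-convex loss satisfies the spectral gap bound of a convex loss, up to a universal factor. The hypothesis that replaces convexity concerns only a function of one real variable, the conditional risk.

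The theorem does not cover targets outside the RKHS or inverse temperatures below $\lambda^{-1-\theta}$. Its threshold $\lambda_0$ comes from a compactness argument. Neural networks and tensor factorizations are not covered either, although Proposition 11 is stated for general losses and may be useful there.

## Appendix A. Proof of Proposition 6

Assumption 3 follows by differentiating the losses.

*Classification.* Let $\sigma(u)=(1+e^{-2u})^{-1}$. Then $\ell(u,y)=(\sigma(u)-\mathbf 1_{y=1})^2$, so
$$
\varphi_z'(u)=2\big(\sigma(f^*+u)-\sigma(f^*)\big)\,\sigma'(f^*+u).
$$
Since $f^*$ is bounded, the first condition of Assumption 5 holds, and $u\varphi_z'(u)\ge c\,\sigma'(f^*+u)$ for $|u|\ge1$. The second condition follows from $\ell'^2\le4\sigma'^2\le2\sigma'$.

*Regression.* Each listed $\varrho$ is even and non-constant, with $0\le\varrho'(t)\le Ct/(1+t^2)$ for $t\ge0$. Let $p$ be the noise density. For $u,t>0$,
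$$
p(u-t)-p(u+t)\ge c\,p(u-t)\frac{ut}{1+(u+t)^2}.\tag{6}
$$
Indeed, the ratio $p(u+t)/p(u-t)$ is $e^{-c'ut}$ in the Gaussian case. For $p(x)\propto(a+x^2)^{-k}$ it is $(1-b)^k\le1-\min(k,1)\,b$, where $b=4ut/(a+(u+t)^2)$.

By symmetry it suffices to treat $u>0$. We have
$$
\varphi_z'(u)=\int_0^\infty\varrho'(t)\,[p(u-t)-p(u+t)]\,dt,\qquad\mathbb E[\ell'(f^*+u,y)^2\mid z]\le2\int_0^\infty\varrho'(t)^2p(u-t)\,dt .
$$
Eq. (6) gives the first condition. For $u\ge1$,
$$
\frac{u^2t}{1+(u+t)^2}\ge\frac t{1+(1+t)^2}\ge c\,\varrho'(t),
$$
so (6) also gives the second. ∎

## Appendix B. Proof of the main results

We use two elementary facts.

*Truncation.* Let $\Pi$ be the projection on the modes with $\mu_k\ge\lambda$. For admissible $Q$,
$$
\|\Pi x\|_Q^2\le2\|x\|_K^2,\qquad\|x-\Pi x\|\le\sqrt\lambda\,\|x\|_K .\tag{7}
$$

*Reduction to finite rank.* If $Q$ is admissible, so is $P_NQ$ for large $N$. The measure $\nu_{P_NQ}$ is the image of $\nu_Q$ under $P_N$. By dominated convergence, the partition functions converge and $\pi_{P_NQ}\to\pi_Q$ weakly. Passing to the limit in (1) gives $C_P(\pi_Q)\le\liminf_NC_P(\pi_{P_NQ})$.

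**Proof of Theorem 7.** Let $Q$ have finite rank, and take $\tau=\infty$, so that $\pi_\Omega=\pi$. Since $\beta\lambda\ge1$, Proposition 13 gives $\pi(\mathcal G)\ge3/4$ together with the bound on $\mathcal E$. Propositions 11 and 14 then give $C_P(\pi)\le256$.

For general $Q$, let $E_N$ be the event on which both conclusions hold for $P_NQ$. With probability at least $\limsup_N\mathbb P(E_N)$, infinitely many $E_N$ occur. On that event both conclusions pass to the limit, the second because $\{\mathcal E>C_1\lambda\}$ is open. The bound on $\Lambda$ follows from (2). ∎

For the next proof and for Appendix F, define
$$
\omega(r)=\sup\big\{\|f_v\|_{L^\infty(P)}:\|v\|_K\le1,\ \|f_v\|_2\le r\big\}.
$$
Then $\omega(r)\to0$ as $r\to0$. Indeed, by Assumption 4, any sequence $f_{v_j}$ from the unit ball has a uniformly convergent subsequence. If $\|f_{v_j}\|_2\to0$, its limit vanishes almost everywhere.

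**Proof of Theorem 8.** Decrease the widths to a common $\tau$ such that $2\tau$ is less than the $L^\infty(P)$ distance between the two predictors. The two sets $\Omega$ are then disjoint. Apply Proposition 13 to both wells, and let $x^*$ be one of them with $\pi(\Omega)\le1/2$.

For $w\in\mathcal G$ write $w-x^*=\xi+v$ with $\xi\in\mathcal A$ and $\|v\|_K\le C$. Then $\|f_v\|_2\le C\sqrt\lambda+r_\lambda$. For small $\lambda_0$ it follows that
$$
\|\Delta_w\|_{L^\infty(P)}\le r_\lambda+C\,\omega(C\sqrt\lambda+r_\lambda)\le\tau/2 .
$$

Let $F(x)=\min\{1,(2-2\|\Delta_x\|_{L^\infty(P)}/\tau)_+\}$. This function is $2/\tau$-Lipschitz for $\|\cdot\|_Q$, equals $1$ on $\mathcal G$, and vanishes outside $\Omega$. Hence
$$
\mathrm{Var}_\pi F\ge\pi(\mathcal G)\,\pi(\Omega^c)\ge\tfrac38\,\pi(\Omega),\qquad\int\|Q^{1/2}\nabla F\|^2d\pi\le4\tau^{-2}e^{-2\beta\lambda}\pi(\Omega).
$$
Inequality (1) extends to $F$ by mollification, so $C_P(\pi)\ge\frac3{32}\tau^2\beta\lambda\,e^{2\beta\lambda}$. Since $\beta\lambda\ge\lambda_0^{-\theta}$, this exceeds $e^{\beta\lambda}$ for small $\lambda_0$. ∎

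**Proof of Theorem 9.** We may assume that $Q$ has finite rank. Write $\Gamma=(\beta\lambda)^{-1}\|Q^{1/2}\nabla F\|^2$ and $l_i(x)=\frac\beta n\ell(f_x(z_i),y_i)\ge0$. Let $E_1,\dots,E_n$ be independent standard exponential variables. The random set
$$
\mathcal K=\{x:l_i(x)\le E_i\text{ for all }i\}
$$
is convex. We have $\mathbb P(x\in\mathcal K)=e^{-\beta L(x)}$, and
$$
\mathbb P(x,x'\in\mathcal K)=e^{-\sum_i\max(l_i(x),\,l_i(x'))}\ge e^{-\beta L(x)}e^{-\beta L(x')}.
$$
By the Brascamp–Lieb inequality, $\nu$ conditioned on a convex set satisfies (1) with constant $1$. Therefore
$$
Z^2\,\mathrm{Var}_\pi F\le\mathbb E\,\frac12\iint_{\mathcal K\times\mathcal K}(F(x)-F(x'))^2\,d\nu\,d\nu\le\mathbb E\Big[\nu(\mathcal K)\int_{\mathcal K}\Gamma\,d\nu\Big]\le Z\int\Gamma\,d\pi .\qquad∎
$$

To see that the power of $Z$ is optimal, let $\nu$ be the standard Gaussian on $\mathbb R$. Let $\beta L$ decrease smoothly from $a^2$ on $(-\infty,a]$ to $0$ on $[a+1,\infty)$. As $a\to\infty$ we have $Z=e^{-a^2/2+o(a^2)}$. The test function $\min\{1,(a-x)_+\}$ gives $C_P(\pi)\ge1/(4\nu([a-1,a]))=Z^{-1+o(1)}$.

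**Proof of Theorem 10.** For the first part, choose $\eta$ and $m$ as in Proposition 15 with $M=256$, and apply Theorem 7 to $Q_{\eta,N}$.

For the second part, put
$$
b=\log(1/\epsilon)\ge1,\qquad\beta=\frac{16\,b}{\zeta\gamma^2(\mathsf e+\epsilon)},\qquad\lambda=\frac1{b\beta}\le\frac{\gamma^2}4 .
$$
Let $Q$ be admissible and let $x^\circ=(4b/\gamma)\,\Pi\bar x$. By (7), $\frac{\beta\lambda}2\|x^\circ\|_Q^2\le16b/\gamma^2$, and $y_if_{x^\circ}(z_i)\ge2b$ outside a fraction $\mathsf e$ of the sample. For $\xi\sim\nu$, the variable $f_\xi(z_i)$ is centered Gaussian with variance at most $b$. So
$$
\mathbb E\,L(x^\circ+\xi)\le\mathsf e+e^{-2b+b/2}\le\mathsf e+\epsilon .
$$
The Gibbs variational principle, applied to the law of $x^\circ+\xi$, gives
$$
\beta\int L\,d\pi\le-\log Z\le\beta(\mathsf e+\epsilon)+\frac{16b}{\gamma^2}=(1+\zeta)\beta(\mathsf e+\epsilon)\le\frac{32\,b}{\zeta\gamma^2}.
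$$
By Theorem 9, $C_P(\pi)\le M:=\epsilon^{-32/(\zeta\gamma^2)}$. Apply Proposition 15 with this $M$ and $\delta=\epsilon$, and use $0\le L\le1$. ∎

## Appendix C. Proof of Proposition 11

Give $\mathcal H_Q$ the Euclidean norm $|h|^2=\beta\lambda\|h\|_Q^2$. Then $\nu$ is the standard Gaussian and (1) is the usual Poincaré inequality.

For a probability measure $\mu$, let $\mu^+(S)=\liminf_{\epsilon\to0}\mu(S^\epsilon\setminus S)/\epsilon$, where $S^\epsilon$ is the $\epsilon$-neighborhood of $S$. The Cheeger constant of $\mu$ is the infimum of $\mu^+(S)/\min\{\mu(S),1-\mu(S)\}$ over Borel sets. We use three known results.

- **Needle decomposition** (Klartag, 2017, Theorem 1.2; trivial in dimension one). Let $g$ be bounded and measurable, with $\int g\,d\nu=0$. Then $\nu=\int\nu_I\,d\mathfrak m(I)$, where $\mathfrak m$ and the $\nu_I$ are probability measures and $\int g\,d\nu_I=0$ for almost every $I$. Each $\nu_I$ is either a point mass, or has a density $e^{-V}$ with respect to arc length on an open interval $I$ of a line, with $V$ smooth and $V''\ge1$.
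- **Dimension one** (Bobkov and Houdré, 1997, Theorem 1.3). A positive density $p$ on an interval, with distribution function $H$, has Cheeger constant $\operatorname{ess\,inf}\,p/\min(H,1-H)$.
- **Cheeger's inequality.** A Cheeger constant $\mathfrak h$ gives a Poincaré constant at most $4/\mathfrak h^2$.

It thus suffices to show that the Cheeger constant of $\pi$ is at least $1/8$.

*Decomposition.* Fix a Borel set $S$ with $\pi(S)=v\in(0,1)$. The density $r=d\pi/d\nu$ is bounded and positive. Decompose $\nu$ with $g=(\mathbf 1_S-v)\,r$. Since $g$ never vanishes, there are no point masses. Put
$$
Z_I=\int r\,d\nu_I,\qquad\pi_I=r\,\nu_I/Z_I,\qquad d\hat{\mathfrak m}=Z_I\,d\mathfrak m .
$$
Then $\pi=\int\pi_I\,d\hat{\mathfrak m}$ and $\pi_I(S)=v$ for almost every $I$. Moreover,
$$
\int\mathrm{KL}(\pi_I\|\nu_I)\,d\hat{\mathfrak m}=\mathrm{KL}(\pi\|\nu)-\mathrm{KL}(\hat{\mathfrak m}\|\mathfrak m)\le\Phi .
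$$
Call $I$ *good* if $\mathrm{KL}(\pi_I\|\nu_I)\le4\Phi$ and $\pi_I(\mathcal G)\ge1/2$. By Markov's inequality, the good intervals have $\hat{\mathfrak m}$-mass at least $1-\frac14-\frac12=\frac14$.

*A base point on a good interval.* Let $D=V-\inf V$, and let $t_0\in\bar I$ be the point where the infimum is attained or approached. Convexity gives $D((t_0+t)/2)\le D(t)/2$. Hence $\int_Ie^{-D/2}\le2\int_Ie^{-D}$, that is, $\int e^{D/2}d\nu_I\le2$. The Donsker–Varadhan inequality yields
$$
\int D\,d\pi_I\le2(4\Phi+\log2)\le10\,\Phi .
$$
Since $\pi_I(\mathcal G)\ge1/2$, some $w\in\mathcal G\cap I$ has $D(w)\le20\,\Phi$. Parametrize $I$ by $w+te$ with $|e|=1$. From $V''\ge1$ we get
$$
tV'(t)\ge V(t)-V(0)+t^2/2\ge-20\,\Phi+t^2/2 .\tag{8}
$$

*Isoperimetry on a good interval.* The density of $\pi_I$ is $p=e^{-J}$, where $J(t)=V(t)+\beta L(w+te)+\text{const}$. Apply the hypothesis with $h=te$ and $t\neq0$.

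- In case (a), $J''(t)\ge1/2$.
- In case (b), Eq. (8) gives $tJ'(t)\ge\Phi+t^2/4\ge|t|$, so $|J'(t)|\ge1$.

Thus $J''\ge1/2$ wherever $|J'|<1$, including at $t=0$ by continuity. So $J'$ truncated to $[-1,1]$ is non-decreasing, and has slope at least $1/2$ while it lies strictly inside that interval.

If $J'(t)\ge0$, it follows that $J'(t+u)\ge\min(1,u/2)$ for $u\ge0$ with $t+u\in I$. Then $J(t+u)\ge J(t)+(u-1)_+$, and the mass to the right of $t$ is at most $2p(t)$. If $J'(t)\le0$, the same holds for the mass to the left. Hence $\pi_I$ has Cheeger constant at least $1/2$.

*Conclusion.* The set $S^\epsilon\cap I$ contains the $\epsilon$-neighborhood of $S\cap I$ in $I$. Fatou's lemma over the good intervals gives $\pi^+(S)\ge\frac14\cdot\frac12\min(v,1-v)$. ∎

## Appendix D. Proof of Lemma 12

Take $\lambda_0$ small enough that $r_\lambda\le1$, and fix $\xi$ with $\|\xi\|\le1$. By Assumption 3, the functions in $\mathcal F_\rho(\xi)$ are bounded by a constant and depend on $(f_x,f_v)$ in a $C$-Lipschitz way for the supremum norm. By Assumption 4 there is then a constant $B\ge1$, independent of $\xi$ and $\rho$, with two properties. All these functions are bounded by $B$, and $\mathcal F_\rho(\xi)$ contains a $u$-net of log-cardinality at most $B(\rho/u)^{2\theta}$ for every $u>0$.

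Let $\epsilon\in(0,1)$ and $t=\epsilon^2n\lambda$. If $C_*$ is large in terms of $\epsilon$, then $t\ge B\lambda^{-\theta}$. Fix $\rho$, and for $j\ge0$ take a net at scale $u_j=2^{-j}\rho\sqrt\lambda$. Its log-cardinality is at most $t_j=4^{\theta j}t$. For $g\in\mathcal F_\rho(\xi)$, let $g_j$ be a nearest point of the $j$-th net, so that $\|g_j-g_{j-1}\|_\infty\le3u_j$.

Apply Bernstein's inequality to each possible $g_0$, and Hoeffding's inequality to each possible difference $g_j-g_{j-1}$, with failure probability $2e^{-3t_j}$ at level $j$. Outside an event of probability at most $2\sum_je^{-t_j}\le Ce^{-t}$, every $g\in\mathcal F_\rho(\xi)$ satisfies
$$
|(\mathbb P_n-P)g|\le C\Big[(\|g\|_2+u_0)\sqrt{\tfrac tn}+\tfrac tn+\sum_{j\ge1}u_j\sqrt{\tfrac{t_j}n}\Big]\le C\epsilon\sqrt\lambda\,\big(\|g\|_2+\rho\sqrt\lambda\big).
$$
The series converges because $\theta<1$. Multiplying by $\rho$ and taking $\epsilon$ a small multiple of $\kappa$ gives (5) for this $\rho$.

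Inequality (5) is trivial for $\rho\ge2B/(\kappa\lambda)$. The number of smaller dyadic values is at most $C_\kappa\lambda^{-\theta}\le C_\kappa t$, with $C_\kappa$ depending on $\kappa$. So (5) fails for the given $\xi$ with probability at most $C_\kappa'e^{-t/2}$.

By continuity, (5) can be tested on countably many pairs $(x-\xi,v)$, so this event is jointly measurable in $\xi$ and the data. By Fubini's theorem and Markov's inequality, with high probability the points $\xi$ of the unit ball that violate (5) have $\nu$-measure at most $1/4$. Finally,
$$
\int\|\xi\|^2d\nu\le\frac{C_0}{\beta\lambda}\le\frac{r_\lambda^2}4,
$$
so $\nu(\|\xi\|>r_\lambda)\le1/4$. ∎

## Appendix E. Proof of Proposition 13

Let $R=\max(1,\|x^*\|_K)$ and $x^\circ=\Pi x^*$.

*Lower bound on the partition function.* By (7), $\|\Delta_{x^\circ}\|_\infty\le R\sqrt\lambda$. Since $\varphi_z'(0)=0$, the variable $\ell'(f^*,y)\Delta_{x^\circ}$ is centered. Taylor's formula and Hoeffding's inequality give, with high probability,
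$$
L(x^\circ)-L(x^*)\le\lambda+GR^2\lambda/2 .
$$

For small $\lambda_0$, we have $x^\circ+\xi\in\Omega$ whenever $\xi\in\mathcal H_Q$ and $\|\xi\|\le r_\lambda$. Shift $\nu$ by $x^\circ$, average over $\pm\xi$, and use the arithmetic–geometric mean inequality. Since $L(x^\circ+\xi)+L(x^\circ-\xi)\le2L(x^\circ)+G\,\mathbb P_nf_\xi^2$, we obtain
$$
\int_\Omega e^{-\beta L}d\nu\ge e^{-\beta\lambda R^2-\beta L(x^\circ)}\int_{\|\xi\|\le r_\lambda}e^{-\frac{\beta G}2\mathbb P_nf_\xi^2}\,d\nu(\xi).
$$
Tilting $\nu$ by the last integrand gives a centered Gaussian with smaller covariance. By Markov's inequality, the last integral is at least $\frac34\prod_j(1+G\sigma_j/\lambda)^{-1/2}$. Here $\sigma_1\ge\sigma_2\ge\dots$ are the squared semi-axes of the ellipsoid $\{f_x:\|x\|_Q\le1\}$ in $L^2(\mathbb P_n)$.

This ellipsoid contains a $j$-dimensional ball of radius $\sqrt{\sigma_j}$, which cannot be covered by fewer than $2^j$ balls of half that radius. Assumption 4 therefore gives $\sigma_j\le Cj^{-1/\theta}$, and $\sum_j\log(1+G\sigma_j/\lambda)\le C\lambda^{-\theta}\le C\beta\lambda$. In total,
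$$
\int_\Omega e^{-\beta(L-L(x^*))}\,d\nu\ge e^{-C\beta\lambda}.\tag{9}
$$

*Upper bound on the density.* Work on the event of Lemma 12. For $x\in\Omega$, let $\xi\in\mathcal A$ attain $d(x)$. Take the least dyadic $\rho\ge\max(1,d(x))$, so that $\rho^2\le4(1+d(x)^2)$. Since $|g^{(0)}_x|\le C\min(|\Delta_x|,1)$, the well condition gives $\|g^{(0)}_x\|_2^2\le C\mathcal E(x)$. For small $\kappa$, inequality (5) yields
$$
L(x)-L(x^*)=\rho\,\mathbb P_ng^{(0)}_x\ge\tfrac12\mathcal E(x)-\tfrac\lambda8\big(1+d(x)^2\big).
$$
Together with (9), this gives, for $x\in\Omega$,
$$
\log\frac{d\pi_\Omega}{d\nu}(x)\le C\beta\lambda-\frac\beta2\mathcal E(x)+\frac{\beta\lambda}8d(x)^2 .\tag{10}
$$

*Conclusion.* Since $\nu(\mathcal A)\ge1/2$, Gaussian isoperimetry gives $\nu(d>u)\le e^{-\beta\lambda u^2/2}$. Hence $\int e^{\beta\lambda d^2/4}d\nu\le2$, and by (10),
$$
\int\exp\Big(\frac\beta2\mathcal E+\frac{\beta\lambda}8d^2\Big)\,d\pi_\Omega\le2e^{C\beta\lambda}.
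$$
Recall that $\mathcal E\ge0$ on $\Omega$ and that $\beta\lambda\ge1$. For large $C_1$, Markov's inequality gives the bound on $\pi_\Omega(\mathcal G)$. Jensen's inequality gives $\int d^2\,d\pi_\Omega\le C$, so integrating (10) bounds the relative entropy.

Finally, for $w\in\mathcal G$ we have $\|\Delta_w\|_\infty\le1+C_1+R$. Therefore $\|\Delta_w\|_2^2\le C\,\mathbb E\min(\Delta_w^2,1)\le C\mathcal E(w)\le C\lambda$. ∎

## Appendix F. Proof of Proposition 14

Let $w\in\mathcal G$, $h\ne0$ and $x=w+h$. Choose $\xi\in\mathcal A$ with $\|w-\xi\|_Q\le C_1$, and take the least dyadic $\rho\ge C_1+\|h\|_Q$. Then $\|x-\xi\|_K\le\rho$ and $\rho^2\le8(C_1^2+\|h\|_Q^2)$. Put
$$
\mathcal D=\mathbb E\big[\Delta_x\,\varphi_z'(\Delta_x)\big]\ge0 .
$$

*The first derivative.* With $v=h/\rho$ we have $\langle\nabla L(x),h\rangle=\rho\,\mathbb P_ng^{(1)}_{x,v}$. The number $\varphi_z'(u)$ has the sign of $u$ and satisfies $|\varphi_z'(u)|\le G|u|$, so $\varphi_z'(u)^2\le Gu\varphi_z'(u)$. By the Cauchy–Schwarz inequality and Proposition 13,
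$$
\rho\,Pg^{(1)}_{x,v}=\mathbb E\big[\varphi_z'(\Delta_x)(\Delta_x-\Delta_w)\big]\ge\mathcal D-\sqrt{G\mathcal D}\,\|\Delta_w\|_2\ge\tfrac12\mathcal D-C\lambda .
$$
We bound the second moment of $g^{(1)}_{x,v}$ on two regions.

- Where $|\Delta_x|\ge1$, use $|f_v|\le1$ and the second condition of Assumption 5.
- Where $|\Delta_x|<1$, use $(g^{(1)}_{x,v})^2\le G^2f_h^2\le2G^2(\Delta_x^2+\Delta_w^2)$ and the first condition with $U=1$.

This gives $\|g^{(1)}_{x,v}\|_2^2\le C(\mathcal D+\lambda)$. For small $\kappa$, inequality (5) yields
$$
\langle\nabla L(x),h\rangle+\frac\lambda4\|h\|_Q^2\ge\frac14\mathcal D+\frac\lambda8\|h\|_Q^2-C\lambda .
$$

Suppose that (b) fails, so that the left side is less than $21C_1\lambda$. Then $\|h\|_Q\le C$ and $\mathcal D\le C\lambda$. In particular $\|\Delta_x\|_\infty\le C$, and we may use the first condition of Assumption 5 with this value of $U$. We obtain a constant $C_2$, independent of $\kappa$, such that
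$$
\rho\le C_2,\qquad\|\Delta_x\|_2\le C_2\sqrt\lambda .
$$

*The second derivative.* Now let $v$ be the positive multiple of $h$ with $\|f_v\|_2^2+\lambda\|v\|_Q^2=\lambda$. Then $\|v\|_K\le1$ and $\|f_v\|_{L^\infty(P)}\le\omega(\sqrt\lambda)$. Also $D^2L(x)\cdot(v,v)=\mathbb P_ng^{(2)}_{x,v}$.

Assumption 5 gives $\varphi_z''(0)\ge c_1$, and $\varphi_z''$ is $G$-Lipschitz. Hence
$$
Pg^{(2)}_{x,v}\ge c_1\|f_v\|_2^2-G\,\mathbb E\big[|\Delta_x|f_v^2\big]\ge c_1\|f_v\|_2^2-GC_2\,\omega(\sqrt\lambda)\,\lambda .
$$
Since $\|g^{(2)}_{x,v}\|_2^2\le G^2\lambda$, inequality (5) gives
$$
D^2L(x)\cdot(v,v)+\frac\lambda2\|v\|_Q^2\ge\lambda\Big[\min(c_1,\tfrac12)-GC_2\,\omega(\sqrt{\lambda_0})-\kappa\,(G^2+C_2^2)\Big].
$$
The bracket is non-negative for small $\kappa$ and $\lambda_0$. By homogeneity, (a) holds. ∎

## Appendix G. Proof of Proposition 15

Assumptions 2 and 3 give $\|\nabla L\|\le\|T^{-s}\nabla L\|\le G$, and $\nabla L$ is $G$-Lipschitz. First let $N<\infty$ and $Q=Q_{\eta,N}$. For $k\le N$ put
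$$
a_k=\frac\lambda{\mu_k},\qquad S_k=\frac1{1+\eta a_k},\qquad b_k=\frac{\log(1+\eta a_k)}\eta,\qquad p_k=\frac{b_kq_k}\lambda .
$$
Then $\lambda/2\le b_k\le a_k$ and $q_k/2\le p_k\le1$. Consider the diffusion
$$
d\tilde X_k=-\big(b_k\tilde X_k+p_k\,\partial_kL(\tilde X)\big)\,du+\sqrt{2p_k/\beta}\,dW_k,\qquad\tilde X(0)\sim\nu .
$$

*Mixing.* This diffusion is reversible for $\pi$, with Dirichlet form $\beta^{-1}\int\sum_kp_k(\partial_kF)^2d\pi$. By (1), its gap is at least $\lambda/(2M)$. Gaussian concentration gives
$$
1+\chi^2(\nu\|\pi)=\int e^{\beta L}d\nu\int e^{-\beta L}d\nu\le e^{\beta G^2/\lambda}.
$$
So the law of $\tilde X(m\eta)$ is within $\delta/2$ of $\pi$ in total variation. We pass from $\tilde X$ to (3) in three steps, using $m\eta\le2t$.

*Freezing the gradient.* Write $\tilde X=O+Y$, where $O$ is the stationary Ornstein–Uhlenbeck process obtained with $L=0$. For $u,u'\le2t$ with $|u-u'|\le\eta$,
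$$
\mathbb E\|O(u)-O(u')\|^2\le\frac2{\beta\lambda}\sum_k\mu_k(\eta a_k)^s\le\frac{2C_0\eta^s}{\beta\lambda}.
$$
The remainder is $Y_k(u)=-\int_0^ue^{-b_k(u-v)}p_k\,\partial_kL(\tilde X(v))\,dv$. The bound $(1-e^{-\eta b})e^{-vb}\le\sqrt{\eta/v}$, valid for all $b,v>0$, gives $\|Y(u)-Y(u')\|\le C\sqrt{\eta t}$.

Now replace $\nabla L(\tilde X(u))$ in the drift by its value at the last multiple of $\eta$. By Girsanov's theorem, the relative entropy of the original path law with respect to the new one is at most
$$
C\beta t\Big(\frac{\eta^s}{\beta\lambda}+\eta t\Big).
$$

*Correcting the mean.* One step of the frozen process from $x$ is Gaussian with independent coordinates. The $k$-th has mean and variance
$$
S_k\Big(x_k-\frac{\eta\,\partial_kL(x)}{1+\eta a_k/2}\Big),\qquad\frac{q_k}{\beta\lambda}(1-S_k^2)=\frac{2\eta}\beta S_k^2 .
$$
A full-batch step of (3) has the same variance, and mean $S_k(x_k-\eta\,\partial_kL(x))$. The relative entropy between the two steps is
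$$
\frac{\beta\eta}4\sum_{k\le N}\Big(\frac{\eta a_k}{2+\eta a_k}\Big)^2(\partial_kL(x))^2\le\frac{\beta\eta}4(\eta\lambda)^{2s}G^2 .
$$
Over $m$ steps this adds up to at most $C\beta t\eta^{2s}$.

*Mini-batches.* After normalization, a mini-batch step differs from a full-batch step by a random shift $\mathsf s$ of a standard Gaussian. The shift is centered, and $\|\mathsf s\|^2\le2\beta\eta G^2\le1$. Let $\mathsf s'$ be an independent copy. The $\chi^2$ divergence of the mini-batch step from the full-batch step is
$$
\mathbb E\,e^{\langle\mathsf s,\mathsf s'\rangle}-1\le\mathbb E\langle\mathsf s,\mathsf s'\rangle^2\le4\beta^2\eta^2G^4 .
$$
Over $m$ steps the relative entropy is at most $C\beta^2t\eta$.

*Conclusion.* Each of the three relative entropies is at most $C\beta^2t^2\eta^s/\lambda\le Cc^2\delta^2$. By Pinsker's inequality, they contribute at most $\delta/2$ in total variation when $c$ is small.

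No constant depends on $N$. As $N\to\infty$, the iterates driven by the same noise converge almost surely in $\mathcal H$, and the Gibbs distributions converge weakly. Total variation is lower semicontinuous under weak convergence, which gives the case $N=\infty$. ∎
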